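# Uniform Extremum Seeking without high-pass filters or small gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The basic scalar extremum seeking scheme is normally studied under a gain bound that shrinks as the cost grows. This paper determines what the scheme does beyond that bound. For a strictly quasi-convex cost there is at most one periodic solution, whatever the gain and the dither amplitude. It is exponentially stable, and its dithered state crosses the minimiser in every period. It exists and attracts all trajectories if the cost grows at most linearly. For costs with local minima of bounded depth, a sharp tuning condition is found that involves neither the magnitude nor the Lipschitz constant of the cost. Finally, adding a large constant to a Lipschitz cost is shown to free the scheme from local minima.

**Keywords:** Extremum Seeking, Periodic Solutions, Non-Convex Optimisation.

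## I. Introduction

Extremum Seeking (ES) minimises an unknown cost by correlating its measured values with a periodic dither. Local stability was proved in [1] and semi-global practical stability in [2]. Local minima were addressed in [3]. These analyses rely on averaging, so the gain $\gamma$ has to be small.

Mimmo, Marconi and Notarstefano [4] studied the basic scheme of [2] through Fourier series, allowing large dither amplitudes $\delta$ and local minima of bounded depth. Their bound on $\gamma$ decreases with the maximum of the cost over the region of interest, and they observe that large costs make the scheme oscillate. They therefore add a high-pass filter. The bound then depends on the Lipschitz constant instead, and they state a global result for globally Lipschitz costs.

This raises a question: *when the gain or the cost is large, does the unfiltered scheme stop seeking, or does averaging only stop describing it?*

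The closest work is that of Karafyllis and Krstić [5]. They show that bounded solutions of the scheme converge to periodic ones, a property of scalar periodic equations that goes back to Massera [6]. They also obtain a locally unique periodic solution attracting a given compact set. That result needs a $C^3$ cost with a single, non-degenerate critical point, a restricted $\delta$ and a small $\gamma$. Finite gains are treated in [7] by higher-order averaging, under bounds on the cost and its derivatives. In [8] the period map is computed up to a remainder quadratic in the period. To our knowledge, no earlier result gives uniqueness and stability at every gain, or an exact finite-gain condition for overcoming local minima.

This paper makes three contributions.

First, for strictly quasi-convex costs the periodic regime is proved to be unique and exponentially stable for all $\gamma$ and $\delta$ at which it exists. For globally Lipschitz costs it always exists and is globally attractive.

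Second, for the non-convex class of [4], convergence is guaranteed by the sign of one number, computed from a scalar differential equation in which the cost does not appear. This test is also necessary when the growth modulus of the class is convex. For a linear modulus it is an inequality involving a Bessel function.

Third, a sufficiently large offset lets the scheme overcome all local minima of a globally Lipschitz cost in that class, for any fixed $\gamma$ and $\delta$.

Section II states the problem and the two lemmas that replace averaging. Section III gives the main results, Section IV gives examples, and Section V concludes. The proofs are in the Appendices.

## II. Problem Formulation

The scheme under study is

$$\dot x=-\gamma\,h(x+\delta u(t))\,u(t),\qquad x(0)=x_0,\tag{1}$$

where $u(t)=\sin(2\pi t)$ and $\gamma,\delta>0$. The point $s=x+\delta u$ at which the cost is evaluated is called the *probe*. With $\theta=2\pi t$ and $k:=\gamma/(2\pi)$, it satisfies

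$$\frac{ds}{d\theta}=\delta\cos\theta-k\,h(s)\sin\theta.\tag{2}$$

"Periodic" means $1$-periodic in $t$, that is, $2\pi$-periodic in $\theta$.

The first assumption below is always in force. The other two are alternatives.

**Assumption 1.** The cost $h:\mathbb R\to\mathbb R$ is $C^1$ and has a unique global minimiser $x^\star$.

**Assumption 2.** The cost is strictly decreasing on $(-\infty,x^\star]$ and strictly increasing on $[x^\star,\infty)$.

**Assumption 3.** There are $A>0$ and a globally Lipschitz class-$\mathcal K_\infty$ function $\alpha$ such that

$$h(x_2)-h(x_1)\ge\alpha(|x_2-x_1|)-2A\tag{3}$$

whenever $x^\star\le x_1\le x_2$ or $x_2\le x_1\le x^\star$.

**Remark 1.** Assumption 2 is strict quasi-convexity. It allows saddle points and degenerate minima.

In [4] it is assumed that $|h-m|\le A$, where $m$ is locally Lipschitz, strictly quasi-convex, and satisfies $|m(x_2)-m(x_1)|\ge\alpha(|x_2-x_1|)$ on each side of $x^\star$. This implies (3). Requiring $\alpha$ to be Lipschitz excludes no cost, because the Lipschitz $\mathcal K_\infty$ functions $\min_{0\le y\le r}\{\alpha(y)+n(r-y)\}$ increase to $\alpha(r)$ as $n\to\infty$.

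Distances from the minimiser are measured by

$$\sigma(s):=\int_{x^\star}^{s}\frac{dr}{\sqrt{\delta^2+k^2h(r)^2}}.\tag{4}$$

In the coordinate $\xi=\sigma(s)$, equation (2) becomes

$$\frac{d\xi}{d\theta}=\cos(\theta+\psi(\xi)),\tag{5}$$

where $\psi(\sigma(s)):=\arctan(kh(s)/\delta)$.

Fast-growing costs can cause finite escape times. To ensure that bounded solutions exist we use the condition

$$\sigma(-\infty)<-2,\qquad \sigma(+\infty)>2.\tag{6}$$

For given $h$ and $\delta$, it holds when $\gamma$ is small. It holds for *all* $\gamma$ and $\delta$ if

$$\int_{-\infty}^{0}\frac{dr}{1+|h(r)|}=\int_{0}^{\infty}\frac{dr}{1+|h(r)|}=\infty.\tag{7}$$

Every cost of at most linear growth satisfies (7). Under (7), $\sigma$ maps $\mathbb R$ onto $\mathbb R$, so by (5) all solutions exist for all time.

For given $h$, $\gamma$ and $\delta$, we say that (1) **seeks** $x^\star$ if the following hold.

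- **S1)** There is a periodic solution. The probe of every periodic solution ranges over an interval $[a,b]$ with $a<x^\star<b$ and $\sigma(b)-\sigma(a)\le2$.
- **S2)** Every solution that exists for $t\in[0,1]$ exists for all $t\ge0$ and converges to a periodic solution.

The probe of each solution in S2 therefore eventually passes exactly through $x^\star$ in every period. Moreover, with $M_r:=\max_{|x-x^\star|\le r}|h(x)|$, these solutions satisfy

$$\limsup_{t\to\infty}|x(t)-x^\star|\le r+\delta\qquad\text{if}\quad 2\sqrt{\delta^2+k^2M_r^2}\le r.\tag{8}$$

Indeed, the condition on $r$ gives $|\sigma(x^\star\pm r)|\ge2$. Here $r$ sets the accuracy and is unrelated to $x_0$.

The first lemma bounds the progress made in one period. Extend $\alpha$ to an odd function, let $E$ solve

$$E'(\tau)=2\delta\cos\tau+k\sin\tau\,\big(\alpha(E(\tau))-2A\big),\qquad E(0)=0,\tag{9}$$

and define $v:=E(\pi)$. Under Assumption 2 we put $\alpha=0$ and $A=0$ in (9), so that $v=0$.

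**Lemma 1.** *Suppose that either Assumption 2 holds, or Assumption 3 holds with $v\ge0$. Then, for any solution of (2):*

*a) if $s\ge x^\star$ on $[0,2\pi]$, then $s(2\pi)<s(0)-v$;*

*b) if $s\le x^\star$ on $[\pi,3\pi]$, then $s(3\pi)>s(\pi)+v$.*

The proof is in Appendix I. The second lemma describes the periodic solutions.

**Lemma 2.** *Let $\psi$ be any $C^1$ function on an open interval containing $0$. Let $\xi$ be a periodic solution of (5) with range $[\xi_-,\xi_+]$. Then:*

*a) $\xi_+-\xi_-\le2$;*

*b) if $\psi$ is strictly decreasing to the left of $0$ and strictly increasing to its right, then $\xi_-<0<\xi_+$ and the Floquet multiplier of $\xi$ lies in $(0,1)$.*

The proof is in Appendix II.

### A. Comments on averaging-based analyses

As $k\to0$, the displacement over one period is

$$-2k\delta\int_{-1}^{1}h'(x_0+\delta y)\sqrt{1-y^2}\,dy+O(k^2).$$

The leading term is a multiple of the Fourier coefficient $b_{1,\delta}$ of [4], and is an averaged gradient as in [8]. Its zero is shown to be unique for strictly convex costs in [9]. The kernel is log-concave, and such kernels preserve unimodality by a theorem of Ibragimov [10]. Lemma 2b is a counterpart of that fact at finite gain, where the displacement is no longer linear in $h$.

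Two ideas in the proofs have precedents. Lemma 1 applies to the exact solution a time reflection that [8] applies to an unperturbed solution. Lemma 2 compares two arcs at equal levels of an auxiliary function, a device familiar from uniqueness proofs for Liénard limit cycles [11].

## III. The Basic ES Algorithm at Arbitrary Gain

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\gamma,\delta>0$ be arbitrary.*

*a) System (1) has at most one periodic solution. If there is one, it is locally exponentially stable and (1) seeks $x^\star$.*

*b) The periodic solution exists if (6) holds. Under (7) it is globally asymptotically stable for every $\gamma$ and $\delta$.*

The theorem is proved in Appendix IV. Raising the gain or the cost can thus neither create a second periodic regime nor destabilise the existing one. The domain of attraction consists exactly of the initial conditions that survive the first period.

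Equation (5) has the form of the phase-perturbation scheme of Scheinker and Krstić [12]. The basic scheme is therefore exactly conjugate to that scheme applied to a transformed cost. Since Lemma 2 does not restrict the range of $\psi$, it also gives the following result, proved in the same appendix.

**Corollary 1.** *Under Assumptions 1 and 2, and for all $\beta,c,\omega>0$, the system $\dot x=\sqrt{\beta\omega}\cos(\omega t+c\,h(x))$ has exactly one $2\pi/\omega$-periodic solution. It is globally asymptotically and locally exponentially stable. Its range contains $x^\star$ and has length at most $2\sqrt{\beta/\omega}$.*

In the presence of local minima a restriction on the tuning does appear.

**Theorem 2.** *Fix $\alpha$ and $A$ as in Assumption 3, fix $\gamma,\delta>0$, and let $v$ be given by (9).*

*a) If $v\ge0$, then (1) seeks $x^\star$ for every cost satisfying Assumptions 1 and 3 and condition (6).*

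*b) Let $v<0$ and let $\alpha$ be convex. For every $R>0$ there is a smooth, globally Lipschitz cost in the class of [4], with the same $\alpha$ and $A$, such that all solutions with sufficiently large $x_0$ satisfy $s\ge x^\star+R$ for all $t\ge0$.*

The theorem is proved in Appendix V. The number $v$ depends only on $(\alpha,A,\gamma,\delta)$. By Lemma 1, it is also a guaranteed advance per period until the probe reaches $x^\star$.

**Remark 2.** For small gains,

$$v=k\left(\int_0^\pi\alpha(2\delta\sin\tau)\sin\tau\,d\tau-4A\right)+O(k^2).\tag{10}$$

The condition on the dither in [4] is $\frac1\pi\int_0^\pi\alpha(\delta\sin\tau)\,d\tau>A$. Since $m$ is monotone on each side of $x^\star$, the costs of [4] also satisfy (3) with $2\alpha(r/2)$ in place of $\alpha(r)$. By Chebyshev's integral inequality, their condition makes the bracket in (10) positive for this modulus, and hence for a close Lipschitz minorant of it.

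Consequently, under the hypotheses on $h$ and $\delta$ in [4, Theorem 2], the *unfiltered* scheme seeks $x^\star$ globally. The required gain bound is independent of both the magnitude and the Lipschitz constant of the cost.

For a linear modulus the test is explicit. Let $I_1$ be the modified Bessel function of the first kind and order one.

**Corollary 2.** *Let $\alpha(r)=\mu r$ with $\mu>0$. System (1) seeks $x^\star$ for all costs satisfying Assumptions 1 and 3 and condition (7) if and only if*

$$\frac{A}{\mu\delta}\le\Phi\!\left(\frac{\gamma\mu}{2\pi}\right),\qquad \Phi(z):=\frac{\pi I_1(z)}{2\sinh z}.\tag{11}$$

*The function $\Phi$ decreases strictly from $\pi/4$ to $0$. The admissible gains therefore form a bounded interval $(0,\gamma^\star]$ if $A<\pi\mu\delta/4$, and there are none otherwise.*

The proof is in Appendix V. Since $\gamma^\star$ is finite for every $A>0$, Theorem 1 does not extend to any of these classes, however shallow their local minima.

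The traps constructed for Theorem 2b lie where the cost changes sign. Large values of the cost have the opposite effect.

**Theorem 3.** *Let $h$ be globally Lipschitz and satisfy Assumptions 1 and 3. For any $\gamma,\delta>0$, whatever the sign of $v$, there is $\bar h_0$ such that (1) with the cost $h+h_0$ seeks $x^\star$ for all $h_0\ge\bar h_0$.*

The proof, in Appendix VI, shows that the oscillation induced by the offset acts as a large dither.

**Remark 3.** This oscillation is the unavoidable price of a large cost. If $h\ge h_{\min}>0$, integrating (1) gives $x(n)-x(n+\frac12)\ge\gamma h_{\min}/\pi$ for every integer $n\ge0$. A high-pass filter therefore remains useful for reducing the ripple.

## IV. Examples

The following conclusions come from the theorems and use no simulation.

### A. Local minima

Let

$$h(x)=h_0+\sqrt{x^2+0.01}+0.9\sin^2(nx),$$

which has infinitely many local minima for $n\ge2$. Assumption 3 holds with $\alpha(r)=r$ and $A=1/2$. Take $\delta=1$. Since $\Phi(5)\approx0.515>1/2$, the scheme seeks $x^\star=0$ from every initial condition for all $\gamma\le10\pi$. This is true for every $h_0$ and $n$, although the magnitude and the Lipschitz constant of the cost are unbounded over this family.

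### B. The large-cost test of [4]

The cost in [4, eq. (15)], with $A=0$ and $h_0=10^3$, satisfies Assumption 2 and

$$997\le h(x)\le997+(x-2\pi)^2.$$

Take $\gamma=\delta=0.1$ and $x_0=4\pi$, as in [4, Fig. 6]. Then

$$|\sigma(\pm\infty)|\ge\frac{\pi}{2\sqrt{k(\delta+997k)}}>3.1.$$

Also $0<\sigma(x_0)<0.4$ and $|d\xi/d\theta+\sin\theta|\le\delta/(997k)<0.007$. Hence $|\xi|<2.5$ during the first period, and the solution survives it. By Theorem 1, this strongly oscillating solution converges exponentially to the unique periodic solution, whose probe crosses the minimiser.

### C. Finite escape

Condition (6) cannot simply be dropped. Let $h(x)=h_0+x^2$ with $h_0>0$. A solution of (2) that exists on $[0,\pi]$ satisfies

$$\frac{\pi}{\sqrt{h_0}}>\int_{s(\pi)}^{s(0)}\frac{dr}{h(r)}=2k-\delta\int_0^\pi\frac{\cos\theta}{h(s)}\,d\theta\ge2k-\frac{\delta}{h_0}.$$

All solutions therefore escape if $\gamma\ge\pi^2/\sqrt{h_0}+\pi\delta/h_0$. On the other hand, (6) holds if $k^2h_0+k\delta\le\pi^2/16$. As $h_0\to\infty$, both thresholds on $\gamma$ are of order $h_0^{-1/2}$, and their ratio tends to two.

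## V. Conclusions

For strictly quasi-convex costs of at most linear growth, the basic ES scheme has a unique, globally attractive periodic regime at every gain and dither amplitude. With local minima, the admissible tunings depend on the depth of the minima and the growth modulus of the class, and they have been determined exactly for convex moduli. In these results the magnitude of the cost matters only for the ripple and, under faster growth, for finite escape.

The proofs concern scalar static maps and sinusoidal dithers. They do not cover several variables or plant dynamics, such as those of the photovoltaic example in [4].

## Appendix I. Proof of Lemma 1

We use the following observation.

**Fact.** *Let $y'=f+\kappa y$ on $[0,\pi]$, with $y(0)=0$ and $\kappa$ bounded and measurable. Suppose $f>0$ on $(0,\tau_0)$ and $f<0$ on $(\tau_0,\pi)$. Then $y>0$ on $(0,\tau_0]$. If $y(\pi)\ge0$, then $y>0$ on $(0,\pi)$.*

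Indeed, $y(\tau)\exp(-\int_0^\tau\kappa)$ increases strictly on $[0,\tau_0]$ and decreases strictly on $[\tau_0,\pi]$.

Equation (9) has this form, because $\alpha$ is Lipschitz and $\alpha(0)=0$. Its forcing term is

$$f(\tau)=2\delta\cos\tau-2kA\sin\tau,\tag{12}$$

which has a single zero $\tau_0$ in $(0,\pi)$. Hence $v\ge0$ implies $E\ge0$ on $[0,\pi]$.

To prove a), define $D(\tau):=s(\pi-\tau)-s(\pi+\tau)$. By (2),

$$D'=2\delta\cos\tau+k\sin\tau\,\big[h(s(\pi-\tau))-h(s(\pi+\tau))\big].\tag{13}$$

Since $D(0)=0$ and $D'(0)=2\delta$, there is a largest $\tau^*\in(0,\pi]$ such that $D>0$ on $(0,\tau^*)$. On this interval the bracket in (13) is at least $\alpha(D)-2A$.

This bound is strict for small $\tau>0$. Under Assumption 2 that follows from strict monotonicity. Under Assumption 3 it holds because the bracket and $\alpha(D)$ tend to $0$ with $\tau$, while $A>0$.

Therefore

$$(D-E)'\ge k\sin\tau\,(\alpha(D)-\alpha(E))=\kappa(\tau)(D-E)$$

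on $(0,\tau^*)$, with $\kappa$ bounded and with strict inequality near $0$. An integrating factor gives $D>E\ge0$ on $(0,\tau^*]$. Thus $\tau^*=\pi$, and $s(0)-s(2\pi)=D(\pi)>v$.

For b), note that $\theta\mapsto-s(\theta+\pi)$ solves (2) for the mirrored cost $x\mapsto h(-x)$, and apply a). ∎

## Appendix II. Proof of Lemma 2

*The two branches.* Let $\Theta(\theta):=\theta+\psi(\xi(\theta))$. Then

$$\Theta'=1+\psi'(\xi)\cos\Theta,\qquad\Theta(\theta+2\pi)=\Theta(\theta)+2\pi.$$

Since $\Theta'=1$ whenever $\cos\Theta=0$, each level in $\pi/2+\pi\mathbb Z$ is attained exactly once. One period thus consists of two branches. On the first, $\Theta\in(-\pi/2,\pi/2)$ and $\xi$ rises strictly from $\xi_-$ to $\xi_+$. On the second, $\Theta\in(\pi/2,3\pi/2)$ and $\xi$ falls strictly back to $\xi_-$.

Use $\xi$ as the independent variable. Write $\Theta=p(\xi)$ on the rising branch and $\Theta=\pi-q(\xi)$ on the falling branch. Both $p$ and $q$ are continuous on $[\xi_-,\xi_+]$, equal $-\pi/2$ at $\xi_-$, and equal $\pi/2$ at $\xi_+$. In the interior they are $C^1$, take values in $(-\pi/2,\pi/2)$, and satisfy

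$$p'=\sec p+\psi',\qquad q'=\sec q-\psi'.\tag{14}$$

Put $\phi:=(p+q)/2$ and $\chi:=(p-q)/2$. In the interior, $|\phi|+|\chi|<\pi/2$.

*Item a).* By (14) and convexity of the secant,

$$\phi'=\tfrac12(\sec p+\sec q)\ge\sec\phi.$$

Thus $\phi$ is strictly increasing and $(\sin\phi)'\ge1$. Since $\sin\phi$ runs from $-1$ to $1$, we obtain $\xi_+-\xi_-\le2$.

*Item b), location.* Define

$$G:=\tfrac12(\sin q-\sin p)=-\cos\phi\sin\chi.$$

Then $G(\xi_-)=G(\xi_+)=0$, and (14) gives

$$G'=-\tfrac12\psi'(\cos p+\cos q)=-\psi'\cos\phi\cos\chi.\tag{15}$$

So $G$ is strictly increasing to the left of $0$ and strictly decreasing to its right. This forces $\xi_-<0<\xi_+$. Moreover, each level $g\in(0,G(0))$ is attained at exactly two points $\xi_1(g)<0<\xi_2(g)$.

*Item b), multiplier.* The Floquet multiplier is $e^\Lambda$, where

$$\Lambda=-\int_0^{2\pi}\psi'(\xi)\sin\Theta\,d\theta=-\int_{\xi_-}^{\xi_+}\psi'\,(\tan p+\tan q)\,d\xi.\tag{16}$$

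The second integral follows by substituting $d\theta=d\xi/\cos\Theta$ on each branch, so it converges absolutely. We have

$$\tan p+\tan q=\frac{2\sin\phi\cos\phi}{\cos p\cos q},\qquad \cos p\cos q=\cos^2\phi-\sin^2\chi,\qquad \sin^2\chi=\frac{G^2}{\cos^2\phi}.$$

In particular, $\cos p\cos q>0$ implies $\cos^2\phi>G$. Substituting these identities and (15) into (16) gives

$$\Lambda=\int_{\xi_-}^{\xi_+}F(\phi,G)\,G'\,d\xi,$$

where

$$F(\phi,g):=\frac{2\sin\phi}{\sqrt{1-g^2\sec^2\phi}\;\big(\cos^2\phi-g^2\sec^2\phi\big)}.$$

Fix $g>0$ and consider the symmetric interval $\{|\phi|<\pi/2:\cos^2\phi>g\}$. On it, both factors of the denominator are positive, even, and decreasing in $|\phi|$. Hence $F(\cdot,g)$ is odd and strictly increasing there.

Finally, change variable to $g=G(\xi)$ on each side of $0$:

$$\Lambda=\int_0^{G(0)}\Big[F\big(\phi(\xi_1(g)),g\big)-F\big(\phi(\xi_2(g)),g\big)\Big]\,dg.$$

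Since $\phi(\xi_1(g))<\phi(\xi_2(g))$, the integrand is negative. Thus $\Lambda<0$. ∎

## Appendix III. Results on the Period Map

Let $P$ map $s(0)$ to $s(2\pi)$, or equivalently $x(0)$ to $x(1)$. Scalar solutions cannot cross. The domain $I$ of $P$ is therefore an open interval, possibly empty, and $P$ is increasing and $C^1$ on it. For the same reason, $s(\theta+2\pi)-s(\theta)$ has constant sign along any solution.

Consider the following descent property.

**(D)** For every solution defined on $[0,4\pi]$: if $s\ge x^\star$ there, then $s(2\pi)<s(0)$; if $s\le x^\star$ there, then $s(2\pi)>s(0)$.

By the constancy of sign just noted, the conclusions of Lemma 1 imply (D). Also, (D) and Lemma 2a imply that every periodic solution has the range required in S1.

**Lemma 3.** *System (1) seeks $x^\star$ in each of the following cases:*

*a) (D) and (7) hold;*

*b) the hypotheses of Lemma 1 and (6) hold.*

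*Proof.* In case a), $I=\mathbb R$. Since $|d\xi/d\theta|\le1$, property (D) gives $P(y)<y$ when $\sigma(y)\ge4\pi$, and $P(y)>y$ when $\sigma(y)\le-4\pi$. Every orbit of the increasing map $P$ is therefore monotone and bounded, and converges to a fixed point. Continuous dependence on initial conditions gives S2, and S1 follows.

In case b), choose $a_0$ and $b_0$ with $\sigma(a_0)<-2$ and $\sigma(b_0)>2$. Let $N>0$ exceed both the Lipschitz constant of $\alpha$ and $\max_{[b_0,b_0+1]}h'$. Define a $C^1$ cost $\tilde h$ by $\tilde h=h$ on $[a_0,b_0]$, by

$$\tilde h'(b_0+r)=(1-r)\,h'(b_0+r)+rN\qquad(0\le r\le1),$$

and by $\tilde h'=N$ beyond $b_0+1$. Use the mirrored construction to the left of $a_0$.

On $[x^\star,b_0+1]$ we have $\tilde h'\ge h'$, and afterwards $\tilde h'$ exceeds the Lipschitz constant of $\alpha$. The mirrored statements hold on the left. Hence $\tilde h$ satisfies the same assumptions as $h$, with the same $\alpha$ and $A$. It is globally Lipschitz, so case a) applies to it.

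For both costs, the probes of periodic solutions satisfy $|\sigma|<2$ and so lie in $(a_0,b_0)$. The two period maps thus have the same non-empty compact set of fixed points, and they agree near this set.

Let $y_-\le y_+$ be the extreme fixed points. Then $P(y)<y$ just above $y_+$. Since $I$ is an interval with no larger fixed point, this holds on all of $I\cap(y_+,\infty)$. Likewise $P(y)>y$ on $I\cap(-\infty,y_-)$.

For any $y\in I$, the smallest interval containing $y$, $y_-$ and $y_+$ is consequently a compact subset of $I$ that $P$ maps into itself. The orbit of $y$ is monotone, so it converges to a fixed point. ∎

## Appendix IV. Proofs of Theorem 1 and Corollary 1

*Theorem 1.* Under Assumption 2, the function $\psi$ in (5) satisfies the hypothesis of Lemma 2b. Floquet multipliers are invariant under changes of coordinates, so $0<P'<1$ at every fixed point of $P$.

Thus $P(y)-y$ has negative derivative at each of its zeros, and it can have at most one zero on the interval $I$. If a zero $y^*$ exists, it is an exponentially stable fixed point. Moreover, $P(y)$ lies strictly between $y$ and $y^*$ for every other $y\in I$, which gives S2. Lemma 2 gives S1. This proves a).

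Item b) follows from Lemma 3b, since $I=\mathbb R$ under (7). ∎

*Corollary 1.* With $\theta=\omega t$ and $\xi=\sqrt{\omega/\beta}\,(x-x^\star)$, the system becomes (5) on $\mathbb R$, with $\psi(\xi)=c\,h(x)$. By the preceding argument, only existence remains to be shown.

For $\lambda\in(0,1]$, let $P_\lambda$ be the period map of (5) with $\lambda\psi$ in place of $\psi$. By Lemma 2, neither $2$ nor $-2$ is a fixed point of any $P_\lambda$. As $\lambda\to0$,

$$P_\lambda(y)-y=-\lambda\int_0^\pi\big[\psi(y+\sin\theta)-\psi(y-\sin\theta)\big]\sin\theta\,d\theta+O(\lambda^2).$$

For small $\lambda$ this is negative at $y=2$ and positive at $y=-2$. By continuity these signs persist up to $\lambda=1$, so $P_1$ has a fixed point. ∎

## Appendix V. Proofs of Theorem 2 and Corollary 2

Theorem 2a follows from Lemma 3b. We prove Theorem 2b.

*Construction of the cost.* Let $\ell$ be the Lipschitz constant of $\alpha$, and put $R_0:=\pi(\delta+kA)e^{\pi k\ell}$. Choose $x^\star\le-R_0-R-2$ so negative that

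$$\tfrac12\alpha(2x^\star)<\tfrac12\alpha(-2R_0-2)-2A.\tag{17}$$

Define $m(s):=\frac12\alpha(2s)$ for $s\ge x^\star$, and extend $m$ evenly about $x^\star$.

For $x^\star\le x_1\le x_2$ we have $m(x_2)-m(x_1)\ge\alpha(x_2-x_1)$. When $x_1\le0\le x_2$ this is Jensen's inequality. Otherwise it follows from superadditivity of $\alpha$ on $[0,\infty)$. So $m$ is as in Remark 1.

For $0<\eta<A$, let $m_\eta$ be the convolution of $m$ with a smooth, even probability density that is non-increasing on $[0,\infty)$. Take its support inside $[-1,1]$ and small enough that $|m_\eta-m|\le\eta$. Then $m_\eta$ is even about $x^\star$, strictly increasing to its right, and odd on $[-R_0,R_0]$.

Let $\zeta$ be a smooth even cut-off with values in $[0,1]$, equal to $1$ on $[-R_0,R_0]$ and to $0$ outside $[-R_0-1,R_0+1]$. Set

$$h_\eta(s):=m_\eta(s)-(A-\eta)\,\zeta(s)\tanh(s/\eta).$$

This cost is smooth, globally Lipschitz, and odd on $[-R_0,R_0]$. It satisfies $|h_\eta-m|\le A$, and by (17) its unique global minimiser is $x^\star$.

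*A symmetric solution.* Consider the solution of (2) for $h_\eta$ with $s(\pi)=0$. Since $|h_\eta(s)|\le\ell|s|+A$, Gronwall's inequality gives $|s|\le R_0$ on $[0,2\pi]$. Oddness and uniqueness give $s(\pi+\tau)=-s(\pi-\tau)$, so (13) becomes

$$D_\eta'=2\delta\cos\tau+2k\sin\tau\;h_\eta(D_\eta/2),\qquad D_\eta(0)=0.\tag{18}$$

As $\eta\to0$, $2h_\eta(y/2)\to\alpha(y)-2A$ locally uniformly on $(0,2R_0]$.

We claim that $D_\eta(\pi)\le0$ for all small $\eta$. Suppose instead that $D_\eta(\pi)>0$ along a sequence $\eta\to0$. Since $h_\eta(0)=0$, the Fact of Appendix I applies to (18) with forcing $2\delta\cos\tau$. It gives $D_\eta\ge0$ on $[0,\pi]$.

We also have $|D_\eta'-2\delta\cos\tau|\le C\sin\tau$, with $C$ independent of $\eta$. A subsequence therefore converges uniformly to a Lipschitz function $D_0\ge0$ that satisfies the same bound almost everywhere. This bound makes $D_0$ strictly increasing near $0$ and strictly decreasing near $\pi$. Hence $D_0$ is positive just after $0$ and just before $\pi$. Wherever $D_0>0$, it solves the differential equation in (9).

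If $D_0>0$ on $(0,\pi)$, then $D_0=E$ and $v\ge0$, contrary to the hypothesis. Otherwise, let $\tau_1\le\tau_2$ be its first and last zeros in $(0,\pi)$. Since $D_0=E$ on $[0,\tau_1]$, the Fact gives $\tau_1>\tau_0$, where $\tau_0$ is the zero of (12). The right derivative of $D_0$ at $\tau_2$ is then $f(\tau_2)<0$, contradicting $D_0\ge0$. This proves the claim.

*The trap.* For small $\eta$, the claim says that $s(2\pi)\ge s(0)$. Hence $s(\theta+2\pi)\ge s(\theta)$ for all $\theta\ge0$, and

$$s(\theta)\ge-R_0\ge x^\star+R\qquad\text{for all }\theta\ge0.$$

Every solution with a larger initial condition obeys the same bound. ∎

*Corollary 2.* For $\alpha(r)=\mu r$, equation (9) is linear. With $z=k\mu$,

$$v=\int_0^\pi(2\delta\cos\tau-2kA\sin\tau)\,e^{z(1+\cos\tau)}\,d\tau=e^z\left(2\pi\delta I_1(z)-\frac{4A}{\mu}\sinh z\right).$$

Thus $v\ge0$ is equivalent to (11), and Theorem 2 gives the first assertion.

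Let $c_n$ be the ratio of the coefficients of $z^{2n+1}$ in $I_1(z)$ and $\sinh z$. Then $c_0=1/2$ and $c_{n+1}/c_n=(2n+3)/(2n+4)<1$. A quotient of power series with positive coefficients and strictly decreasing coefficient ratios is strictly decreasing on $(0,\infty)$. So $\Phi$ decreases strictly from $\pi/4$. Finally, $I_1(z)\sim e^z/\sqrt{2\pi z}$ gives $\Phi(z)\sim\sqrt{\pi/(2z)}\to0$. ∎

## Appendix VI. Proof of Theorem 3

By Lemma 3a, it suffices to establish (D) for the cost $g:=h+h_0$. Take $h_0$ large enough that $g\ge1$, and let $L$ be the Lipschitz constant of $h$.

Choose $r_0$ with $\alpha(r_0)\ge2A+1$. Applying (3) in steps of length $r_0$ gives

$$g(x_2)-g(x_1)\ge\mu(x_2-x_1)-B\qquad(x^\star\le x_1\le x_2),\tag{19}$$

where $\mu:=1/r_0$ and $B:=2A+1$.

Consider a solution with $s\ge x^\star$ on $[-\pi/2,3\pi/2]$, and let $M$ be the minimum of $g(s)$ on this interval. By (2), $|\frac{d}{d\theta}\log g(s)|\le L(\delta+k)$. Hence $M\le g\le CM$ on the range of the probe over this interval, with $C:=e^{2\pi L(\delta+k)}$.

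We now reflect time about $\pi/2$. For $\tau\in[0,\pi]$ put

$$s_1:=s(\tfrac\pi2+\tau),\qquad s_2:=s(\tfrac\pi2-\tau),\qquad W(\tau):=\int_{s_1}^{s_2}\frac{dr}{g(r)}.$$

Then $W(0)=0$ and

$$W'=2k\cos\tau+\delta\sin\tau\left(\frac1{g(s_1)}-\frac1{g(s_2)}\right).\tag{20}$$

This has the form of (13) with the roles of $k$ and $\delta$ exchanged. It implies $|W-2k\sin\tau|\le2\delta/M$. There are two cases.

- If $W\ge0$, then $s_2-s_1\ge MW\ge2kM\sin\tau-2\delta$, and (19) applies.
- If $W<0$, then $2kM\sin\tau\le2\delta$ and $|s_2-s_1|\le CM|W|\le2C\delta$. Hence $g(s_2)-g(s_1)\ge-2LC\delta$.

In both cases,

$$g(s_2)-g(s_1)\ge2\mu kM\sin\tau-C_1,\qquad C_1:=2\mu\delta+B+2LC\delta.$$

Dividing by $g(s_1)g(s_2)\in[M^2,C^2M^2]$ and integrating (20) yields

$$W(\pi)\ge\delta\left(\frac{\pi\mu k}{C^2M}-\frac{2C_1}{M^2}\right).$$

The constants $\mu$, $C$ and $C_1$ do not depend on $h_0$ or on the solution, and $M\ge h(x^\star)+h_0$. Therefore $W(\pi)>0$ as soon as

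$$h(x^\star)+h_0>\max\left\{1,\ \frac{2C_1C^2}{\pi\mu k}\right\}.$$

This means that $s(3\pi/2)<s(-\pi/2)$.

By periodicity of (2), the same conclusion holds on $[3\pi/2,7\pi/2]$. The mirror symmetry of Appendix I gives the opposite inequality on $[\pi/2,5\pi/2]$ for solutions with $s\le x^\star$. Both intervals lie in $[0,4\pi]$, and $s(\theta+2\pi)-s(\theta)$ has constant sign. Hence (D) holds. ∎
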